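# Exact Maximum Inner Product Search in o(n) Query Time Beyond Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact indexes for Maximum Inner Product (MIP) search lose their worst-case advantage over a linear scan as the dimension grows. For $n$ real vectors in $\mathbb R^d$ and polynomial space, the classical bounds save a factor of $n^{O(1/d)}$, which is constant once $d$ reaches $\log n$.

We show that this threshold can be passed. For every dataset, every $d\ge2$ and every $0<\eta\le 1/2$, there is an index of size $n^{1+\eta}$ that answers every MIP query exactly in time $n^{1-\Omega(\eta/(d^{2/3}\log^5 d))}$. Both bounds hold on the real RAM, up to a fixed polynomial in $d$ and $\log n$. For fixed $\eta$ and $\epsilon>0$, the query time is therefore $o(n)$ up to dimension $(\log n)^{3/2-\epsilon}$. Nothing is assumed about norms, angles, precision or the query distribution. The result extends to top-$k$ and nearest neighbor search. It bounds space and query time only, and we give no efficient pre-processing algorithm.

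## CCS CONCEPTS

• **Theory of computation** → *Computational geometry*; Nearest neighbor algorithms

## KEYWORDS

Maximum Inner Product Search, Nearest Neighbor Search, Curse of Dimensionality

## 1 INTRODUCTION

Given a set $P$ of $n$ objects in $\mathbb R^d$ and a query $q$, Maximum Inner Product (MIP) search asks for
$$o^*=\arg\max_{o\in P}\langle o,q\rangle .$$
It includes Euclidean Nearest Neighbor (NN) search, because minimizing $\|o-q\|$ is the same as maximizing $\langle (o,\|o\|^2),(2q,-1)\rangle$.

In high dimensions the problem is usually solved approximately, by transforming the vectors and hashing them [24, 27]. The H2-ALSH scheme of Huang et al. [15] first partitions the objects and then transforms each part separately. Its aim is fast search with a guarantee that needs no assumption on the objects or the queries.

Existing methods fall short of this aim in two ways. First, the performance of hashing depends on the angle between the query and its answer. The guarantee in [15] is derived from an assumed distribution of angles, and its worst-case query bound is $O(n\log n)$. Second, the geometric methods that need no assumption work only in low dimensions. For fixed $d$ and space $n^{1+\eta}$, Matoušek's structures take time about $n^{1-(1+\eta)/\lfloor d/2\rfloor}$ [21, 22]. Even if their hidden constants are ignored, the saving is bounded when $d\ge\log n$.

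We introduce the Conflict Filter (CF) scheme, which is exact and remains faster than a scan past this threshold. Up to factors $(d\log n)^{O(1)}$, it uses space $n^{1+\eta}$ and answers each query on the real RAM in time
$$n^{1-\rho},\qquad \rho=\Omega\!\left(\frac{\eta}{d^{2/3}\log^5 d}\right),\qquad 0<\eta\le\tfrac12 .$$
All constants are absolute (Theorem 4.7). For fixed $\eta$ this has three consequences.

- At $d=\Theta(\log n)$, the saving over a scan is $\exp((\log n)^{1/3-o(1)})$.
- For $d\le(\log n)^{3/2-\epsilon}$, the saving exceeds every power of $\log n$. To our knowledge, no earlier polynomial-space index for arbitrary real vectors has worst-case query time $o(n)$ when $d\ge\log n$.
- For every large fixed $d$, the query exponent is smaller than the classical one at the same space.

The saving is subpolynomial when $d$ grows, and the index is found by exhaustive search.

Section 2 collects the preliminaries. Section 3 describes the scheme, and Section 4 analyzes it. Section 5 discusses related work, and Section 6 concludes.

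## 2 PRELIMINARIES

### 2.1 Problem Definition

*Definition 2.1 ($k$-MIP search).* Build a data structure on $P$ that, for any $q\in\mathbb R^d$ and $1\le k\le n$, returns $k$ objects with the largest inner products with $q$. Ties are broken arbitrarily. MIP search is the case $k=1$.

Our model is the real RAM with arithmetic and comparisons, and without rounding. Logarithms are natural, and "poly" means $(d\log n)^{O(1)}$. Let $D=\max(d+1,D_0)$, where $D_0$ is a sufficiently large absolute constant, and set
$$L=\log D,\quad \gamma=10^{-3},\quad \delta=D^{-2/3}L^{-5},\quad K=\frac{\gamma}{10\delta},\quad \omega=\frac{e^{-K}}{20}.$$

### 2.2 From MIP Search to Conflict Search

Map each object $o$ to $x=(o,0,\dots,0,1)\in\mathbb R^D$, and let $X$ be the resulting set. Map a query $q$ with a threshold $\varphi$ to $y=(-q,0,\dots,0,\varphi)$. We say that $x$ and $y$ *conflict* if $\langle x,y\rangle<0$, that is, if $\langle o,q\rangle>\varphi$. Thus the objects that beat a known value $\varphi$ are exactly the conflicts of $y$.

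### 2.3 Known Tools

**Fact 2.2** ([14, 19]). Every finitely supported distribution on a set system of VC dimension $v$ has an $\varepsilon$-net of size $O((v/\varepsilon)\log(2/\varepsilon))$ and an $\varepsilon$-approximation of size $O(v/\varepsilon^2)$.

**Fact 2.3** ([5, 12]). Let $\nu$ be finitely supported in $\mathbb R^D$, with every atom smaller than $1/D$ and every $D$ support vectors linearly independent. There is an invertible $M$ such that $y^*=\sqrt D\,My/\|My\|$ satisfies $\mathbb E_\nu\,y^*y^{*\top}=I$.

**Fact 2.4** (Maurey [25]). A convex combination of vectors of norm at most $R$ lies within $R/\sqrt m$ of an average of $m$ of them, with repetition allowed.

A *density matrix* is a positive semidefinite matrix of trace one. The next lemma is a second-order regret bound for matrix multiplicative weights [4, 8].

**Lemma 2.5.** *Let $M_1,\dots,M_t$ be symmetric $D\times D$ matrices with $\lambda\|M_i\|\le1/2$. Let $Z_i$ be the density matrix proportional to $e^{G_i}$, where $G_i=\sum_{j<i}\log(I-\lambda M_j)$. For every density matrix $Z$,*
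$$\sum_i\langle Z_i,M_i\rangle\le\sum_i\langle Z,M_i+\lambda M_i^2\rangle+L/\lambda .$$

*Proof.* The Golden–Thompson inequality gives $\operatorname{tr}e^{G_{i+1}}\le(1-\lambda\langle Z_i,M_i\rangle)\operatorname{tr}e^{G_i}$. Hence
$$\langle Z,G_{t+1}\rangle\le\log\operatorname{tr}e^{G_{t+1}}\le L-\lambda\sum_i\langle Z_i,M_i\rangle .$$
Now use $\log(I-\lambda M)\succeq-\lambda M-\lambda^2M^2$. □

An affine function *crosses* a simplex if it is positive at one vertex and negative at another. The following cutting lemma is implicit in [7].

**Lemma 2.6.** *For any finitely supported distribution of affine functions on $\mathbb R^p$, any bounded set can be covered by $((p+1)/\varepsilon)^{O(p)}$ simplices, each crossed with probability at most $\varepsilon$.*

*Proof.* Consider the ranges "positive at $u$ and negative at $u'$", which have VC dimension $O(p)$. Take an $\varepsilon/(p+1)^2$-net of size $m=((p+1)/\varepsilon)^{O(1)}$. Its zero sets cut a bounding box into at most $(m+1)^p$ polytopes, each with at most $m+2p$ facets. By [7, Proposition 2.7], a polytope in $\mathbb R^p$ with $f$ facets is covered by at most $f^p$ simplices spanned by its vertices. No function in the net crosses such a simplex. A union bound over pairs of vertices finishes the proof. □

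## 3 THE CF SCHEME

### 3.1 Overview

A query first scans a small sample, which leaves few objects that can still win. It is then split into at most $D$ vectors from a finite set $Y$. The index stores lists of objects, each guarded by a predicate on $Y$, and a vector scans the lists whose predicates it satisfies.

When $d$ is much larger than $\log n$, the set $Y$ can be too large to store. The predicates must therefore have short descriptions. A parameter $s\ge2$ controls the space.

### 3.2 Query Transformation

Let $X_0\subseteq X$ be an $(e^{-3K}/s)$-net for open halfspaces, so that $|X_0|\le se^{3K}\,\mathrm{poly}$. For a query $q$, let $\varphi$ be its best inner product in this sample. The vector $y$ of Section 2.2 then lies in the cone
$$\mathcal C=\{y:\langle x,y\rangle\ge0\text{ for all }x\in X_0\}.$$

A *basic vector* is a vector of unit $\ell_1$ norm on an extreme ray of the intersection of $\mathcal C$ with a closed orthant. It is determined by $D-1$ independent tight constraints and a sign, so there are at most $2(n+D)^D$ basic vectors.

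Every $y\in\mathcal C$ is a nonnegative combination of at most $D$ basic vectors. To find them, fix an orthant containing $y$ and locate an extreme ray of the smallest face containing $y$, using at most $D$ ray-shooting steps. Subtract the largest feasible multiple of this ray and repeat. This takes $|X_0|D^{O(1)}$ operations. Every conflict of $y$ is a conflict of one of these basic vectors.

We next remove degeneracies. For a basic vector $v$, let the integer $c$ encode its sign and its lexicographically first set of $D-1$ independent tight constraints. Replace $v$ by
$$v+\varepsilon_1e_D+\varepsilon_2(1,c,\dots,c^{D-1}),\qquad 0<\varepsilon_2\ll\varepsilon_1\ll1,$$
and let $Y$ be the set of these vectors. The index stores $\varepsilon_1$ and $\varepsilon_2$. If they are small enough, the conflicts are unchanged and no inner product between $X$ and $Y$ is zero. Moreover, any $D$ vectors of $Y$ are independent, since their determinant is a polynomial in $\varepsilon_2$ with a nonzero Vandermonde leading coefficient. By the net property,
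$$\text{each }y\in Y\text{ conflicts with at most }ne^{-3K}/s\text{ objects.}\tag{1}$$

### 3.3 Pre-processing Phase

*Definition 3.1.* A *test* is a subset of $Y$ decided by a decision tree with at most $e^K$ nodes, each asking whether a polynomial of degree at most two is positive at $y$. A *filter* is a pair $(A,B)$, where $A\subseteq X$ and $B$ is an intersection of at most $1+\omega^{-1}\log s$ tests.

The scheme rests on the following theorem, proved in Section 4.1.

**Theorem 3.2.** *Let $Y'\subseteq Y$, and let $\pi$ be a distribution on conflicting pairs in $X\times Y'$. Some filter $(A,B)$ satisfies*
$$\pi(A\times B)\ge\max\left\{\frac\omega s,\ s^{\delta/10}\,\frac{|A|}{n}\,\frac{|B\cap Y'|}{|Y'|}\right\}.$$

Let $H=1+\log(n|Y|)$. The *load* of $y$ in a family of filters is the sum of $|A|$ over its filters with $y\in B$. The family *serves* $y$ if this load is at most $2Hns^{-\delta/10}$.

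**Algorithm 1: Indexing of CF**

```
Y' = Y; i = 0;
while Y' is not empty do
    i = i + 1; F_i = {}; E = all conflicting pairs in X × Y';
    while E is not empty do
        (A,B) = a filter from Theorem 3.2 for the uniform distribution on E;
        add (A,B) to F_i; remove A × B from E;
    remove from Y' every vector served by F_i;
return X_0, ε_1, ε_2 and F_1, ..., F_i;
```

### 3.4 Query Phase

*3.4.1 MIP search.* A query is answered as follows.

**Algorithm 2: MIP search of CF**

```
scan X_0 to obtain the best sample object and its value φ;
transform (q, φ) into at most D vectors of Y;
for each such vector y do
    find the first family F_i that serves y;
    scan A for every (A,B) in F_i with y in B;
return the best object seen;
```

*3.4.2 $k$-MIP search.* Arrange the objects in a balanced binary tree and index every node. Keep a heap of disjoint nodes, keyed by their MIP values, starting with the root. To report an object, remove the top node and output its maximizer. Then insert the siblings of the nodes below it on the path to that maximizer.

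*3.4.3 Discussions.* A test is determined by sign patterns on the finite set $Y$, and each pattern is a linear feasibility problem in $O(D^2)$ coefficients. The filters can therefore be found by exhaustive search. We claim no useful bound on the time this takes.

## 4 THEORETICAL ANALYSIS

### 4.1 Quality Guarantee

*Definition 4.1.* A distribution $\pi$ on conflicting pairs, with marginals $\mu$ and $\nu$, is *regular* if
$$\pi(A\times B)\le(1+\delta h)\,\mu(A)\nu(B)+e^{-h}\tag{2}$$
for every $A\subseteq X$, every test $B$ and every $1\le h\le K$.

**Theorem 4.2.** *If $\pi$ is regular, then independent $x\sim\mu$ and $y\sim\nu$ conflict with probability greater than $e^{-K}$.*

The proof refines a partition of the objects in about $D^{1/3}$ rounds. Each round adds about $D^{1/3}$ to the entropy of the partition. It also produces a new direction in which the queries that conflict with a cell have a reduced second moment. Regularity allows only $o(D^{1/3})$ such directions.

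*4.1.1 Normalization.* Until Theorem 4.2 is proved, assume that $\pi$ is regular and that the conflict probability is at most $e^{-K}$. Restrict $X$ and $Y$ to the supports of $\mu$ and $\nu$.

Every atom of $\nu$ is smaller than $1/D$. Otherwise, applying (2) with $h=K$ to that atom and its conflicts would give conflict probability at least $1/(3D)$. Apply Fact 2.3 to $Y$, and apply $M^{-\top}$ to $X$. Conflicts are preserved, and in the new coordinates
$$\|y\|^2=D,\qquad \mathbb E_\nu\,yy^\top=I .$$
Comparing a linear or quadratic form in the new $y$ with a constant takes $O(1)$ nodes of a test.

For $a\subseteq X$, let $\pi_a$ be $\pi$ conditioned on $x\in a$. Write $\mu_a,\nu_a$ for its marginals and $\bar y_a$ for the mean of $\nu_a$. Put $\bar y=\bar y_X$. Call $a$ *heavy* if $\mu(a)\ge e^{-K/4}$. For heavy $a$ and every test $B$,
$$\nu_a(B)\le(1+\gamma/10)\nu(B)+e^{-3K/4},\qquad(\mu_a\times\nu_a)(\text{conflict})\le e^{-K/2}.\tag{3}$$
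The first bound is (2) with $h=K$. The second holds because $\mu_a\le e^{K/4}\mu$ and $\nu_a\le e^{K/4}\nu$.

*4.1.2 Two consequences of regularity.*

**Lemma 4.3.** $\mathbb E_\mu\|\bar y_x-\bar y\|^2=O(\delta^2DL^4)$.

*Proof.* Fix a test $B$. Let $h=20L$ and $\phi(x)=\nu_x(B)-\nu(B)$. Applying (2) to $B$ and to its complement shows that, outside a set of $\mu$-mass $2D^{-10}$,
$$-l\le\phi(x)\le u,\qquad l=\delta h+D^{-10},\quad u=\delta h\,\nu(B)+D^{-10}.$$
Since $\mathbb E\phi=0$, averaging $(u-\phi)(\phi+l)$ gives $\|\phi\|_{L^2(\mu)}\le\delta h\sqrt{\nu(B)}+O(D^{-5})$.

Each coordinate satisfies $y_i=\int_0^{\sqrt D}(\mathbf 1[y_i>z]-\mathbf 1[y_i<-z])\,dz$, and both events have mass at most $\min(1,z^{-2})$. By Minkowski's inequality, each coordinate of $\bar y_x-\bar y$ has $L^2$ norm $O(\delta L^2)$. □

**Lemma 4.4.** *Partition $X$ into cells, and let $a(x)$ be the cell of $x$. Give each cell an orthogonal projection $\Pi_a$, equal to zero unless $a$ is heavy. Put $\bar\Pi=\mathbb E_\mu\Pi_{a(x)}$. If*
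$$\mathbb E_\pi\,y^\top\Pi_{a(x)}y\le(1-\gamma/4)\operatorname{tr}\bar\Pi,$$
*then $\operatorname{tr}\bar\Pi=O(\delta DL^4)$.*

*Proof.* A *guess* is a map $Z$ from $Y$ to density matrices. Its score is
$$S_\theta(Z)=\mathbb E_\pi\big\langle Z(y),\,(1+\theta)\Pi_{a(x)}-(1-\theta)\bar\Pi\big\rangle .$$
Put $\kappa=\operatorname{tr}\bar\Pi/D$. The guess $yy^\top/D$ has $S_{\gamma/16}\le-\gamma\kappa/8$. We repeatedly replace the guess by one that uses less information about $y$ and has almost the same score. Set
$$J=1+\lceil\log_2K\rceil,\qquad\lambda=\frac{\gamma}{256J},\qquad t=\Big\lfloor\frac K{50L}\Big\rfloor .$$

*One step.* Given $Z$ and $\theta$, let $\theta'=\theta-16\lambda$. Draw cells $a_1,\dots,a_t$ according to $\mu$, independently of each other and of $y\sim\nu$. Apply Lemma 2.5 to
$$M_i=(1+\theta')w_i\Pi_{a_i}-(1-\theta')\bar\Pi ,$$
obtaining random guesses $Z_i$. The weights $w_i\in[0,2]$ depend on $y$. They will satisfy
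$$\mathbb E\big[w_i\langle Z'(y),\Pi_{a_i}\rangle\big]=\mathbb E\,\mathbb E_\pi\langle Z'(y),\Pi_{a(x)}\rangle+O(D^{-2})\qquad\text{for }Z'\in\{Z,Z_i\}.\tag{4}$$
Since $M_i^2\preceq16w_i\Pi_{a_i}+2\bar\Pi$, the guess $Z^+=\frac1t\sum_iZ_i$ then satisfies
$$\mathbb E\,S_{\theta'}(Z^+)\le S_\theta(Z)+\frac L{\lambda t}+O(D^{-2}).\tag{5}$$
At the end of the step we fix random choices for which the score is at most its expectation.

*Weights for the first step.* Let the label $\ell_i(y)$ be $y^\top\Pi_{a_i}y/D$, rounded down to a multiple of $D^{-3}$. Let $C_i(y)$ be the class of vectors sharing the first $i$ labels of $y$. There are at most $e^{K/10}$ classes, and any union of them is a test. Put
$$w_i=\min\{2,\ \nu_{a_i}(C_i(y))/\nu(C_i(y))\}.$$
If $a_i$ is heavy, (3) shows that the classes where the ratio exceeds $2$ have $\nu_{a_i}$-mass at most $3e^{-3K/4}$. Up to this error, $w_i$ converts $\nu$-averages of $[0,1]$-valued functions of the first $i$ labels into $\nu_{a_i}$-averages.

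The guess $Z_i$ depends only on the earlier cells and labels, and $\langle Z,\Pi_{a_i}\rangle$ is within $D^{-3}$ of $\ell_i$. Averaging over $a_i$ proves (4). The new guess is a function of the labels.

*Weights for later steps.* Suppose that $Z$ is a function of a message $U$, which is itself a function of the first-step labels. Suppose that $U$ takes at most $e^b$ values, with $b\le K/10$. Put $\alpha=\delta(b+10L)$. Applying (2) separately to each test $\{U=u\}$ gives
$$\sum_{a,u}\big(\pi(a,u)-(1+\alpha)\mu(a)\nu(u)\big)_+\le D^{-10}.\tag{6}$$
Let $g(a,u)=\min\{1+\alpha,\ \pi(a,u)/(\mu(a)\nu(u))\}$. Draw independent uniform $\xi_i\in[0,1+\alpha]$. Set $w_i=1+\alpha$ if $\xi_i\le g(a_i,U)$, and $w_i=0$ otherwise. Then (6) implies (4).

The new guess depends on $y$ only through the set $\{i:w_i=0\}$. By (6) and Markov's inequality, except for values of $U$ of total mass $D^{-5}$, each index joins this set independently with probability at most $\alpha+D^{-5}$. By Chernoff's bound, the set has at most $6t\alpha+10L+1$ elements, except with probability $O(D^{-5})$. In that exceptional event we use the guess $I/D$, which preserves (5).

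Since $6t\delta\log(t+1)\le1/2$, the new message takes at most $e^{b'}$ values, where $b'=b/2+O(L^2)$.

*Conclusion.* After $J$ steps, $\theta=0$ and $b=O(L^2)$. By (6), the law of $(a(x),U)$ is within $O(\delta L^2)$ of the product of its marginals in total variation. The final score is therefore at least $-O(\delta L^2)$. Summing (5) gives
$$\gamma\kappa/8\le \frac{JL}{\lambda t}+O(\delta L^2)=O(\delta L^4).\qquad\square$$

*4.1.3 Approximation by few subspaces.* Let $V$ be a subspace. Call $x\in\mathbb R^D$ *tame* for $V$ if
$$\mathbb E_\nu\big[\mathbf 1[|\langle x,y\rangle|>1]\,\langle r,y\rangle^2\big]\le\gamma\|r\|^2\qquad\text{for all }r\in V.\tag{7}$$
The norm of a tame vector need not be bounded in terms of $D$. The next lemma is what removes all dependence on precision.

**Lemma 4.5.** *There is $Q=e^{O(L^2)}$, with $Q\ge D^{10}$, such that the following holds. If $V$ has codimension $p<D$, its tame vectors can be split into $e^{O(pL^4)}$ classes. Each class has a $p$-dimensional subspace $W$ such that all its members have the form $u+r$, with $u\in W$, $r\in V$ and $\|r\|\le Q$.*

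*Proof.* Intersections of two complements of slabs have VC dimension $O(D)$. By Fact 2.2 and integration over level sets, there is a sample $y_1,\dots,y_N$ with $N=D^4$ that approximates both $\mathbb E\langle r,y\rangle^2$ and the left side of (7) within $\gamma\|r\|^2$, for all $x$ and $r$. Put
$$O(x)=\{j:|\langle x,y_j\rangle|>1\},\quad\vartheta_i=N^{-2i},\quad i_0=\lceil\log_2(2D)\rceil,\quad\varepsilon_0=\vartheta_{i_0+1},\quad Q=2/\varepsilon_0 .$$

Fix a tame $x_0$, and define $\iota(x)=(\langle x,y_j\rangle/\sqrt N)_{j\notin O(x_0)}$. For $r\in V$ and tame $x$,
$$\|\iota r\|^2\ge(1-3\gamma)\|r\|^2,\qquad\|(\iota r)_{O(x)}\|^2\le3\gamma\|\iota r\|^2,\tag{8}$$
where a subscript restricts the coordinates. Let $\Gamma$ project onto the orthogonal complement of $\iota(V)$ in $\iota(\mathbb R^D)$. Let $W$ be the preimage of the range of $\Gamma$ under $\iota$. Then $\mathbb R^D=W\oplus V$, and the $V$-component of any $x$ has norm at most $2\|\iota x\|$.

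*Claim.* There is a set $T$ of $O(pL^3)$ indices, disjoint from $O(x_0)$, that meets $O(x)$ for every tame $x$ with $\|\iota x\|>1/\varepsilon_0$.

The claim implies the lemma. Assign such a set to every tame vector, and group the vectors by their sets. This gives $e^{O(pL^4)}$ classes. In each class, choose a representative $x_0$. Every member $x$ has $T\cap O(x)=\emptyset$, so $\|\iota x\|\le1/\varepsilon_0$.

To prove the claim, let $\mathcal S$ consist of the unit vectors $\iota x/\|\iota x\|$ for the vectors $x$ in question. Each has norm less than $\varepsilon_0$ outside $O(x)$. It suffices that every $v\in\mathcal S$ has $|v_j|>\varepsilon_0$ for some $j\in T$.

Let $z$ be a member of $\mathcal S$ or a difference of two members. Pairing $z$ with unit vectors of $\iota(V)$ and using (8) gives
$$\|z-\Gamma z\|\le\sqrt{6\gamma}\,\|z\|+2\varepsilon_0\le0.08\|z\|+2\varepsilon_0.\tag{9}$$
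Give coordinate $j$ the weight $\|\Gamma e_j\|^2$. The weights sum to at most $p$. Let $w_i(v)$ be the weight of $\{j:|v_j|>\vartheta_i\}$. By (9) and Cauchy–Schwarz,
$$0.9\le\|\Gamma v\|\le\sqrt{w_1(v)}+N^{-3/2},$$
so $w_1(v)\ge1/2$. In particular, $\mathcal S$ is empty if $p=0$. Also, some $i\le i_0$ satisfies $w_{i+1}(v)\le2w_i(v)$. Put $v$ in the group $\mathcal S_{i,w}$, where $w\ge1$ is the power of two with $w/2\le w_i(v)<w$.

Consider a subset of $\mathcal S_{i,w}$ of diameter at most $\Delta$, where $\Delta\ge\vartheta_i/2$. Fix one of its members. The difference $z$ between any member and the fixed one has norm at most $2\sqrt N\vartheta_{i+1}\le0.01\Delta$ outside a coordinate set $C$ of weight at most $4w$. By Cauchy–Schwarz, $\Gamma z_C$ lies in the convex hull of $0$ and the vectors $\pm2\sqrt w\,\Delta\,\Gamma e_j/\|\Gamma e_j\|$.

By Fact 2.4, $\Gamma z_C$ is within $0.1\Delta$ of one of $(2N+1)^{400w}$ fixed points. By (9), $z$ is within $0.2\Delta$ of that point. Thus the subset splits into $e^{O(wL)}$ parts of diameter at most $\Delta/2$.

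Starting from $\Delta=2$ and halving $O(L^2)$ times, we split $\mathcal S_{i,w}$ into $e^{O(wL^3)}$ parts of diameter at most $\vartheta_i/2$. Choose one $v$ in each part. A coordinate with $|v_j|>\vartheta_i$ exceeds $\varepsilon_0$ in absolute value throughout that part.

Put each $j$ in $T$ independently with probability $\min(1,C_0L^3\|\Gamma e_j\|^2)$. A given part is missed with probability at most $e^{-C_0L^3w/2}$. For a large constant $C_0$, a union bound shows that the probability of missing any part is less than $1/2$. Since $\mathbb E|T|\le C_0pL^3$, Markov's inequality proves the claim. □

*4.1.4 One round of refinement.* Set $\varepsilon=Q^{-2}$ and $\Lambda=64\log(e/\varepsilon)$. Let $H_2$ denote binary entropy. A round starts with a heavy cell and a subspace $V$ of codimension $p<D$. It has three stages.

(i) Rescale each $x$ by the largest positive factor that makes it tame. This factor exists because $Y$ is finite and no inner product is zero. By maximality, for each $x$ some unit $r\in V$ satisfies
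$$\mathbb E_\nu\big[\mathbf 1[|\langle x,y\rangle|\ge1]\,\langle r,y\rangle^2\big]>\gamma.\tag{10}$$
Split the cell by Lemma 4.5, writing $x=u(x)+r(x)$.

(ii) In each class, apply Lemma 2.6 on $W$ to the functions $u\mapsto\langle u,y\rangle-z$. Here $y\sim\nu$, and $z$ is uniform on the $m_0$ multiples of $\varepsilon$ in $[-2Q\sqrt D,2Q\sqrt D]$. Use crossing probability $\varepsilon/m_0$. Split the class according to a simplex containing $u(x)$, which gives $e^{O(pL^2)}$ parts.

(iii) While some part $a$ has a subset $A$, of relative mass $\alpha=\mu_a(A)$, with
$$\alpha\|\bar y_A-\bar y_a\|^2>\frac{H_2(\alpha)}{\Lambda D},\tag{11}$$
split $a$ into $A$ and $a\setminus A$. This stops because $X$ is finite.

**Lemma 4.6.** *Every heavy cell $a$ produced by the round has a unit vector $r\in V$ with $\mathbb E_{\nu_a}\langle r,y\rangle^2\le1-\gamma/2$.*

*Proof.* Let $y_V$ be the orthogonal projection of $y$ onto $V$, and let $\Sigma=\mathbb E_{\nu_a}y_Vy_V^\top$, acting on $V$. We may assume $\Sigma\succeq I/2$, since otherwise we are done.

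Consider the simplex of $a$ from stage (ii). Call $y$ *high* if $\langle u,y\rangle>Q\sqrt D$ throughout the simplex, and *low* if $\langle u,y\rangle<-Q\sqrt D$ throughout. Call any other $y$ *flat* if $\langle u,y\rangle$ varies by at most $\varepsilon$ on the simplex.

The remaining vectors form a test of $\nu$-mass at most $\varepsilon$. A high vector conflicts with no member of $a$, and a low vector conflicts with every member. Hence (3) gives $\nu_a(\text{not flat})\le3\varepsilon$.

For flat $y$, let $f(y)$ be its inner product with a fixed vertex of the simplex. Set $f(y)=0$ otherwise, and define
$$F(x,y)=f(y)+\langle r(x),y\rangle,\qquad m=\mathbb E_{\mu_a\times\nu_a}|F| .$$
Then $|F|\le R:=3Q\sqrt D$, and $|F-\langle x,y\rangle|\le\varepsilon$ for flat $y$.

Under $\pi_a$ every pair conflicts, so $\mathbb E_{\pi_a}F\le O(R\varepsilon)$. Under $\mu_a\times\nu_a$ conflicts are rare by (3), so $m\le\mathbb E_{\mu_a\times\nu_a}F+O(R\varepsilon)$. The term $f$ has the same mean under both distributions. With $\bar r=\mathbb E_{\mu_a}r(x)$ and $v(x)=\bar y_x-\bar y_a$, it follows that
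$$m\le\big|\mathbb E_{\mu_a}\langle r(x)-\bar r,v(x)\rangle\big|+O(R\varepsilon).\tag{12}$$

Stage (iii) has stopped, and $H_2(\alpha)\le\alpha\log(e/\alpha)$. So every $A\subseteq a$ of relative mass $\alpha$ satisfies
$$\big\|\mathbb E_{\mu_a}\mathbf 1_Av\big\|\le\alpha\sqrt{\frac{\log(e/\alpha)}{\Lambda D}}\le\frac{\alpha+\varepsilon}{8\sqrt D}.$$
Let $g(x,y)=\langle r(x)-\bar r,y\rangle$. This is $F$ minus its average over $x$, so $|g|\le2R$ and $\mathbb E_{\mu_a\times\nu_a}|g|\le2m$. Integrating over the level sets of $g(\cdot,y)$ gives
$$\big\|\mathbb E_{\mu_a}g(x,y)v(x)\big\|\le\frac{\mathbb E_{\mu_a}|g(x,y)|+4R\varepsilon}{8\sqrt D}.$$
Now $r(x)-\bar r=\mathbb E_{\nu_a}[g(x,y)\Sigma^{-1}y_V]$, and $\|\Sigma^{-1}y_V\|\le2\sqrt D$. The first term on the right of (12) is therefore at most $m/2+R\varepsilon$. We conclude that $m=O(R\varepsilon)=O(D^{-9})$.

By Markov's inequality, some $x\in a$ has $\nu_a(|\langle x,y\rangle|\ge1)=O(D^{-9})$. Take $r$ from (10) for this $x$. Apply (3) to the tests $\{|\langle x,y\rangle|<1,\ \langle r,y\rangle^2>z\}$, and integrate over $0\le z\le D$. This gives
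$$\mathbb E_{\nu_a}\langle r,y\rangle^2\le(1+\gamma/10)(1-\gamma)+O(D^{-8})\le1-\gamma/2.\qquad\square$$

*4.1.5 Proofs of the two theorems.*

*Proof of Theorem 4.2.* Start with the cell $X$ and $V=\mathbb R^D$, and perform $p_0=\lceil D^{1/3}\rceil$ rounds. After each round, every heavy cell records a vector $r$ from Lemma 4.6 and replaces $V$ by $V\cap r^\perp$. The other cells are not refined again.

We bound the entropy of the final partition under $\mu$. Stages (i) and (ii) contribute $O(p_0^2L^4)$ in total. For stage (iii), consider the potential $\sum_a\mu(a)\|\bar y_a-\bar y\|^2$. It never decreases under refinement, and it is $O(\delta^2DL^4)$ by Lemma 4.3. By (11), each split raises the entropy by at most $\Lambda D$ times the rise in potential. The total entropy is thus
$$O(p_0^2L^4+\delta^2D^2L^6)=O(K/L).$$
By Markov's inequality, the heavy final cells have total mass $1-O(1/L)$.

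Each heavy final cell inherits $p_0$ orthonormal vectors. Let $\Pi_a$ project onto their span, and set $\Pi_a=0$ for the other cells. Then $\operatorname{tr}\bar\Pi=(1-O(1/L))p_0$. Applying Lemma 4.6 in the cell where each vector was recorded gives
$$\mathbb E_\pi\,y^\top\Pi_{a(x)}y\le(1-\gamma/2)p_0\le(1-\gamma/4)\operatorname{tr}\bar\Pi .$$
Lemma 4.4 now yields $p_0=O(\delta DL^4)=O(D^{1/3}/L)$. This is a contradiction for $D\ge D_0$. □

*Proof of Theorem 3.2.* Let $\beta=\delta/10$ and $z(A,B)=|A||B\cap Y'|/(n|Y'|)$. Starting from $(X,Y)$, we maintain a pair $(A,B)$ with $\pi(A\times B)\ge z(A,B)^{1-\beta}$.

Suppose that $z(A,B)>1/s$. Let $\pi'$ be $\pi$ conditioned on $A\times B$. Let $\mu_0$ and $\nu_0$ be uniform on $A$ and $B\cap Y'$. We claim that some set $A'$ and test $B'$ satisfy
$$\pi'(A'\times B')>z'^{\,1-\beta}+\omega,\qquad z'=\mu_0(A')\nu_0(B').\tag{13}$$

Assume not, and let $\mu,\nu$ be the marginals of $\pi'$. Applying the failure of (13) to complements, with Bernoulli's inequality, gives
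$$\mu(A')\ge(1-\beta)\mu_0(A')-\omega,\qquad\nu(B')\ge(1-\beta)\nu_0(B')-\omega .$$
For $1\le h\le K$ we have $z'^{\,1-\beta}\le e^{3h\beta}z'+e^{-2h}$ and $e^{3h\beta}(1-\beta)^{-2}\le1+\delta h$. Hence
$$\pi'(A'\times B')\le(1+\delta h)\mu(A')\nu(B')+7\omega+e^{-2h}.$$
The last two terms sum to at most $e^{-h}$, so $\pi'$ is regular.

On the other hand, (1) shows that the conflicts of any $y$ have $\mu_0$-mass at most $e^{-3K}$. Since (13) fails, their $\mu$-mass is at most $e^{-3K(1-\beta)}+\omega<e^{-K}$. This contradicts Theorem 4.2 and proves the claim.

Replace $(A,B)$ by $(A\cap A',B\cap B')$. The invariant is preserved, and $z$ is multiplied by at most $1-\omega$. After at most $1+\omega^{-1}\log s$ steps we reach $z\le1/s$, so the mass is at least $z^{1-\beta}\ge s^\beta z$. Before the last step the mass exceeded $1/s$, and that step kept at least an $\omega$ fraction of it. □

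### 4.2 Space and Query Time Complexities

**Theorem 4.7.** *Let $n,d\ge2$ and $0<\eta\le1/2$, and put*
$$\rho=\frac{\eta\delta}{20}=\Omega\!\left(\frac{\eta}{d^{2/3}\log^5d}\right).$$
*Every set of $n$ objects in $\mathbb R^d$ has an index of size $n^{1+\eta}\,\mathrm{poly}$ that answers every MIP query exactly and deterministically on the real RAM, in time $n^{1-\rho}\,\mathrm{poly}$. Within the same space bound, $k$-MIP queries take time $n^{1-\rho}k^\rho\,\mathrm{poly}$.*

*Proof.* Set $s=n^{\eta/2}$. If $e^{3K}>s$, then $\rho\log n<1$, and a linear scan meets the bounds. Assume therefore that $e^{3K}\le s$.

In one inner loop of Algorithm 1, the fractions of the current set $E$ removed by successive filters sum to at most the harmonic number of its initial size. This is at most $H$. By Theorem 3.2, the family has at most $Hs/\omega$ filters, and its average load over $Y'$ is at most $Hns^{-\delta/10}$. It therefore serves at least half of $Y'$, so there are at most $1+\log_2|Y|$ families.

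The first family that serves a vector $y$ was built while $y$ was still in $Y'$. It covers all conflicts of $y$. Algorithm 2 thus sees every object that beats the sample, and it is correct.

There are $se^K\,\mathrm{poly}$ filters in total. Their lists take space $nse^K\,\mathrm{poly}\le n^{1+\eta}\,\mathrm{poly}$. Their tests take space $se^{3K}\,\mathrm{poly}\le n^\eta\,\mathrm{poly}$. A query spends $n^\eta\,\mathrm{poly}$ time on the sample, the transformation and all the tests. It then scans at most $2DHns^{-\delta/10}=n^{1-\rho}\,\mathrm{poly}$ objects. Since $\eta\le1-\rho$, the MIP bound follows.

For $k$-MIP search, each level of the tree takes space at most $n^{1+\eta}\,\mathrm{poly}$. At depth $j$, at most $\min(k,2^j)$ nodes enter the heap. They cost
$$\min(k,2^j)\,(n/2^j)^{1-\rho}\,\mathrm{poly}\le n^{1-\rho}k^\rho\,\mathrm{poly}.$$
Summing over the $O(\log n)$ levels completes the proof. □

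**Corollary 4.8.** *Fix $0<\eta\le1/2$ and $0<\epsilon<1/2$. For large $n$ and $2\le d\le(\log n)^{3/2-\epsilon}$, exact MIP search and exact Euclidean NN search on the real RAM have indexes of size $O(n^{1+\eta})$ with worst-case query time at most $n/\exp((\log n)^{\epsilon/2})$.*

*Proof.* Apply Theorem 4.7 with $\eta/2$, using dimension $d+1$ for NN search. Then $\rho\log n=\Omega((\log n)^{2\epsilon/3}/(\log\log n)^5)$, while $\mathrm{poly}=(\log n)^{O(1)}$. □

## 5 RELATED WORKS

Exact search with space $n^{O(d)}$ and fast queries goes back to Clarkson [11] and Meiser [23]. Our reduction to basic vectors follows Clarkson's sampling method. Matoušek [21, 22] gave the space and time trade-off with which we compare.

In higher dimensions, savings were known for ranges with a coordinate structure. These include orthogonal range searching [9], and partial match and Boolean orthogonal vectors [2, 13, 18]. Those results do not cover inner products of arbitrary real vectors. The closest in approach is that of Andoni, Jiang and Weinstein [2], who derive indexes from communication protocols under product distributions.

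Under the Strong Exponential Time Hypothesis, finding the best of $n^2$ inner products takes time $n^{2-o(1)}$ in every constructible superconstant dimension [10, 26]. This is consistent with our subpolynomial saving. For linear space, Afshani [1] proved a pointer machine lower bound of the form $n^{1-O(1/\sqrt d)}$ for halfspace reporting.

Several ideas in our proof come from earlier work.

- Rescaling the objects and treating each part in its own coordinates follows H2-ALSH [15].
- Filters come from [6], and building a worst-case index from a statement about distributions follows [3].
- Density increments for low-rank matrices, including nonnegative ones, appear in [16, 20].
- The union bound by weight in Lemma 4.5 resembles the counting arguments of code sparsification [17].

## 6 CONCLUSIONS

We have shown that exact MIP and NN search on arbitrary real vectors admit indexes of size $n^{1+\eta}$ with $o(n)$ real-RAM query time, up to dimension $(\log n)^{3/2-\epsilon}$. The proof uses the fact that almost all objects lie on one side of a query's threshold. Two questions are not settled here: whether such an index can be built in polynomial time when $d$ grows, and whether the range extends to dimension $(\log n)^{2-\epsilon}$.

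## REFERENCES

[1] P. Afshani. 2012. Improved pointer machine and I/O lower bounds for simplex range reporting and related problems. In *SoCG*.

[2] A. Andoni, S. Jiang, and O. Weinstein. 2025. A framework for building data structures from communication protocols. arXiv:2506.20761.

[3] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. 2018. Data-dependent hashing via nonlinear spectral gaps. In *STOC*.

[4] S. Arora and S. Kale. 2007. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*.

[5] F. Barthe. 1998. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.

[6] A. Becker, L. Ducas, N. Gama, and T. Laarhoven. 2016. New directions in nearest neighbor searching with applications to lattice sieving. In *SODA*.

[7] M. Braverman, G. Kol, S. Moran, and R. R. Saxena. 2019. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

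[8] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

[9] T. M. Chan. 2019. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. *Discrete Comput. Geom.* 61.

[10] L. Chen. 2020. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing* 16.

[11] K. L. Clarkson. 1988. A randomized algorithm for closest-point queries. *SIAM J. Comput.* 17.

[12] J. Forster. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65.

[13] K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi. 2026. Online orthogonal vectors revisited. arXiv:2605.04798.

[14] D. Haussler and E. Welzl. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

[15] Q. Huang, G. Ma, J. Feng, Q. Fang, and A. K. H. Tung. 2018. Accurate and fast asymmetric locality-sensitive hashing scheme for maximum inner product search. In *KDD*.

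[16] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. 2024. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.

[17] S. Khanna, A. Putterman, and M. Sudan. 2024. Code sparsification and its applications. In *SODA*.

[18] K. G. Larsen and R. Williams. 2017. Faster online matrix-vector multiplication. In *SODA*.

[19] Y. Li, P. M. Long, and A. Srinivasan. 2001. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62.

[20] S. Lovett. 2016. Communication is bounded by root of rank. *J. ACM* 63.

[21] J. Matoušek. 1992. Reporting points in halfspaces. *Comput. Geom.* 2.

[22] J. Matoušek. 1993. Linear optimization queries. *J. Algorithms* 14.

[23] S. Meiser. 1993. Point location in arrangements of hyperplanes. *Inform. Comput.* 106.

[24] B. Neyshabur and N. Srebro. 2015. On symmetric and asymmetric LSHs for inner product search. In *ICML*.

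[25] G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*.

[26] B. Saha, Y. Xu, and C. Ye. 2026. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887.

[27] A. Shrivastava and P. Li. 2014. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). In *NIPS*.
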